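# On the Necessity of Gated Networks for Coherent Local Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that reason about overlapping sets of variables are usually organized into a hypertree, because message passing around loops is believed to be inexact. We determine when it can be exact, for finite variables and an arbitrary prior, which may contain deterministic relations. We consider all schemes in which messages move multiplicative factors across separators, and each agent decides whether it is at rest by an arbitrary test on its own potential and belief.

We prove that some such scheme has rest states, all of them exact, for all positive local likelihoods if and only if two conditions hold. The separators must account for all linear relations among the agents' local functions, and the system must be a *gated network*: a sequence of local random choices, each switched on by a linear function of earlier outcomes. This class contains hypertree models and decomposable AND/OR graphs of any treewidth. For strictly positive priors, only hypertree models satisfy both conditions.

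The main step is a rigidity theorem. If the evidence factor of every posterior can be assembled from arbitrary functions of the individual agents' beliefs, then every posterior is a product of integer powers of probabilities of local events.

## 1 Introduction

A multiply sectioned Bayesian network (MSBN) arranges cooperating agents into a hypertree whose separators are conditionally independent. The study that prompted this work (1), see also Xiang and Lesser (2), asks whether this arrangement follows from a few basic commitments. Its central question is whether coherent message passing on loops is impossible or has merely not been discovered. It exhibits a three-agent loop whose messages lose information, and concludes in favor of hypertrees.

A counterexample does not tell which systems admit a coherent method. Neither do the classical theorems on local and global consistency (3; 4), which treat the case where every configuration is possible. The impossibility of exact separator messages on arbitrary loopy graphs has recently been stated as a principle (5), again in the worst case. Yet deterministic relations can make inference easy on loopy structures. They are exploited by junction trees of σ-fields (6), arithmetic circuits (7) and AND/OR graphs (8). These are sufficient conditions. To our knowledge, no converse covering arbitrary local rules and arbitrary priors has been published.

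We prove such a converse (Theorem 6). The schemes we admit follow the reparameterization view of belief propagation (9). They include the fixed-point conditions of every free energy that is a sum of differentiable local terms, such as the Bethe and Kikuchi energies (10). The local rules need not be continuous or computable. Methods that enlarge the messages (11), or use them to encode arbitrary data, lie outside the model.

The closest mathematical work concerns maximum likelihood. Huh (12) and Duarte, Marigliano and Sturmfels (13) showed that an estimator which is *assumed* rational is an alternating product of linear forms. Here rationality must be derived from locality. The networks we arrive at are staged trees (14) of a special kind, and their polytopes are of the type studied by Nakajima (15). Related log-linear staged trees are constructed in (16).

Sections 2 and 3 fix the model. Section 4 states the main theorem and proves sufficiency, and Sections 5 and 6 prove necessity. Section 7 treats positive priors. Section 8 shows that, for connected systems with adequate separators, the same networks are obtained from calibrated agents who only compare beliefs.

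## 2 Overview of the setting

A *system* consists of finite-valued variables $N=N_1\cup\dots\cup N_n$ and a prior $P$ over $N$. Agent $A_i$ has subdomain $N_i$. The *junction graph* links two agents when their *separator* $N_i\cap N_j$ is nonempty. A *world* is a configuration of positive prior probability, and $\Omega$ is the set of worlds. A *cell* of $A_i$ is a nonempty set consisting of all worlds with a given configuration of $N_i$.

Let $L_i$ be the space of real functions on $\Omega$ that depend only on $N_i$. Define $L_{ij}$ likewise from $N_i\cap N_j$. Put $L=\sum_iL_i$ and $d=\dim L$. We identify sets with their indicator functions. A nonempty set is *linear* if it belongs to $L$, and *local* if it belongs to some $L_i$.

*Evidence* gives each agent a positive likelihood $e^{\theta_i}$, with $\theta_i\in L_i$ arbitrary. The posterior is proportional to $P\exp\sum_i\theta_i$.

A *belief* $m_i$ is a positive distribution on the cells of $A_i$. We write $m_i(f)$ for the expectation of $f\in L_i$. A profile $m=(m_1,\dots,m_n)$ is *consistent* if $m_i$ and $m_j$ agree on $L_{ij}$ for all $i,j$. The profile of a joint distribution consists of its marginals.

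Two posteriors $Q,Q'$ with the same profile are equal. Indeed, $\log(Q/Q')\in L$, so $\sum_\omega(Q-Q')\log(Q/Q')=0$.

## 3 Choice on message passing

Each agent holds a belief $m_i$ and a logarithmic potential $\psi_i\in L_i$, initially $\theta_i$. A *message* from $A_i$ to $A_j$ is any $\delta\in L_{ij}$. It is added to $\psi_j$ and subtracted from $\psi_i$, so evidence is neither lost nor counted twice.

**Definition 1** A *scheme* gives each agent a *test*: an arbitrary set of pairs $(\psi_i,m_i)$, invariant under adding constants to $\psi_i$. A state is *at rest* if every agent passes its test and the profile is consistent. The scheme is *coherent* if, for all evidence,

1. some finite sequence of messages, with some choice of beliefs, gives a state at rest;
2. in every rest state so obtained, the beliefs are the posterior marginals.

The tests may depend on the whole prior in any way. No update rule or schedule is prescribed.

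For example, the stationary points of $\sum_i[F_i(m_i)-m_i(\theta_i)]$ over consistent profiles are the rest states of the tests $\psi_i=\nabla F_i(m_i)+\text{const}$. The messages are the Lagrange multipliers. Loopy belief propagation corresponds to one choice of the $F_i$ (10).

**Definition 2** The separators are *adequate* if, whenever functions $f_i\in L_i$ sum to a constant, messages can turn every $f_i$ into a constant.

With adequate separators, a consistent profile defines a linear functional on $L$ by $m(\sum f_i)=\sum m_i(f_i)$. This is well defined because messages do not change the right side.

**Definition 3** A system is *modular* if there are maps $g_i$ from beliefs of $A_i$ to $L_i$ such that, for all evidence, $\sum_i\theta_i-\sum_ig_i(m_i)$ is constant on $\Omega$, where $m$ is the posterior profile.

**Lemma 4** *A system with a coherent scheme is modular and has adequate separators.*

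Proof: For each belief $m_i$ that occurs in a posterior profile, choose a potential $g_i(m_i)$ that passes the test with it.

Let $(\psi,m)$ be a rest state reached from some evidence. Replace a single $\psi_i$ by $g_i(m_i)$. The new state is at rest, and its potentials may themselves be regarded as evidence. By coherence this evidence also has posterior profile $m$, so it has the same posterior. Hence $\psi_i-g_i(m_i)$ is constant. Messages preserve $\sum\psi_i$, so the system is modular.

If $\sum f_i$ is constant, then evidence $f$ and evidence $0$ have the same posterior profile $m$. Messages carry each of them to $(g_i(m_i))_i$, up to constants. The first sequence followed by the reverse of the second makes every $f_i$ constant. □

## 4 Choice on representation

A *stage* consists of a set $s\subseteq\Omega$, its *gate*, and a partition of $s$ into at least two nonempty *outcomes*. Its variable $Y$ names the outcome containing the world, and has the value "off" outside $s$.

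**Definition 5** A system is a *gated network* if there is a sequence of stages, with gates $s_k$ and variables $Y_k$, such that:

- [Linear gates] Each $s_k$ is a linear combination of $\Omega$ and the outcomes of earlier stages.
- [Independence] Under $P$, given $s_k$, the variable $Y_k$ is independent of $(Y_1,\dots,Y_{k-1})$.
- [Locality] All gates and outcomes are local, and the outcomes together with $\Omega$ span $L$.

**Theorem 6** *A system has a coherent scheme if and only if it is a gated network with adequate separators.*

Proof of sufficiency: Since $L$ separates worlds, the $Y_k$ determine the world. By the first two conditions, the worlds are exactly the results of choosing an outcome freely at each stage whose gate occurs. Therefore any positive numbers $q_b$ that sum to one over the outcomes $b$ of each stage define a distribution
$$P_q(\omega)=\prod_{b\ni\omega}q_b .$$
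It satisfies $P_q(b)=q_bP_q(s_k)$ for each outcome $b$ of stage $k$. The prior has this form.

Given a consistent profile $m$, put $q_b=m(b)/m(s_k)$. These numbers are positive by locality, and sum to one in each stage because $m$ is linear on $L$. Induction on $k$, using linear gates, gives $P_q(s_k)=m(s_k)$ and $P_q(b)=m(b)$. So $P_q$ has profile $m$. Moreover,
$$\log\frac{P_q}{P}=\sum_b b\,\log\frac{m(b)}{P(b)}-\sum_k s_k\log\frac{m(s_k)}{P(s_k)} .$$
Assign each term to an agent for which its set is local. The right side becomes $\sum_i g_i(m_i)$. Let $A_i$ test whether $\psi_i-g_i(m_i)$ is constant.

At rest the posterior is $P_q$, so the beliefs are exact. To see that a rest state can be reached, let $m$ be the posterior profile. Then $P_q$ is a posterior with the same profile, and hence is the true posterior. So $\sum_i(\theta_i-g_i(m_i))$ is constant, and adequacy supplies the messages. □

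Necessity follows from Lemma 4 and Theorem 12 below. First we show that the class reaches well beyond hypertrees.

**Example 7** Take a DAG in which every node is reachable from a root. Label each non-leaf AND or OR, so that the sub-DAGs starting at different children of an AND node are disjoint. Generate a world from the root. At an AND node follow all arcs, and at an OR node follow one, chosen independently with fixed positive probabilities. The arcs followed form a tree. Each arc has a binary variable recording its use, and each node is an agent that sees its incident arcs.

Take the OR nodes with at least two out-arcs in topological order. Each in-arc $e$ gives a stage with gate "$e$ is used" and outcomes "$e$ and $e'$ are used", where $e'$ ranges over the out-arcs. At the root the gate is $\Omega$. The event that a non-root node is visited is the sum of the events of its in-arcs, so the conditions of Definition 5 hold.

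For adequacy, let $\sum f_v$ be constant and treat the nodes in reverse topological order. Suppose the functions of all nodes after $v$ are already constant. Changing the choices at and below $v$ changes no earlier agent's cell. So $f_v$ depends only on which in-arc, if any, is used. It is a constant plus a combination of in-arc variables, which can be sent to the parents.

The junction graph is the undirected version of the DAG. All its separators differ, so every loop is nondegenerate in the sense of (1). With OR nodes alone, the example describes a vehicle crossing any acyclic road network, such as a one-way grid.

Efficient inference on AND/OR graphs is well known (7; 8). Theorem 6 shows that coherence always brings such efficiency with it.

**Corollary 8** *Suppose a system has a coherent scheme, and its agents have $B$ cells in total. Then a straight-line program depending only on the system computes all posterior marginals from the evidence, using $O(B^2)$ arithmetic operations, exponentials and logarithms.*

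Proof: The set $\Omega$ and all but one outcome of each stage are linearly independent. So there are at most $2d\le2B$ outcomes. Write $\log P+\sum\theta_i$ as a constant plus $\sum a_bb$.

Visit the stages backward. At stage $k$ put $z=\sum_be^{a_b}$, summed over its outcomes, and $q_b=e^{a_b}/z$. Expand $(\log z)s_k$ in earlier outcomes and add it to their coefficients. At the end the posterior is $P_q$. A forward sweep gives the probabilities of all outcomes, and those of the cells follow by linearity. □

## 5 On the necessity of a product formula

We work with unnormalized measures $p=Pe^\theta$, where $\theta\in L$. Write $p(s)$ for the mass of a set $s$. Define $\mu\in L^*$ and a bilinear form $C$ by
$$\mu(f)=\sum_\omega p(\omega)f(\omega),\qquad C(f,g)=\sum_\omega p(\omega)f(\omega)g(\omega).$$
The map $\theta\mapsto\mu$ is a gradient map with positive definite derivative $C$. It is therefore a diffeomorphism onto an open cone.

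Put $\Phi(\mu)=\mu(\theta)-\mu(1)$. Then $\nabla\Phi=\theta$, and the Hessian $H=C^{-1}$ lies in $L\otimes L$. Regard $H$ as a function of two worlds, and put $K(\omega)=H(\omega,\omega)$. Fix a basis $f_1,\dots,f_d$ of $L$ consisting of cells.

### 5.1 Derivatives

The maps $g_i$ may be wild, so we cannot differentiate them. We use finite differences instead.

**Lemma 9** *In a modular system:*

*(a) if each $u_i\in L^*$ vanishes on $L_i$, then $\partial_{u_1}^2\partial_{u_2}\cdots\partial_{u_n}\Phi=0$;*

*(b) $K\in L$ and $\mu(K)=d$.*

Proof: Let $W$ and $W_i$ be $L$ and $L_i$ modulo constants, and let $G(\mu)\in W$ be the class of $\theta$. By modularity, $G$ is a sum over $i$ of $W_i$-valued functions of $\mu|_{L_i}$.

Successive differences along $u_1,\dots,u_n$ therefore annihilate $G$. So $\partial_{u_1}\cdots\partial_{u_n}\theta$ is constant on $\Omega$. Applying $u_1$, which vanishes on constants, gives (a).

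For (b), let $\Lambda\subset L^*$ be the lattice dual to the basis. Cells have rational coordinates, so $\Lambda_i=\Lambda\cap L_i^\perp$ spans $L_i^\perp$. Consider the natural map of modules over the group ring $\mathbb R[\Lambda]$,
$$\mathbb R[\Lambda]\otimes W^*\longrightarrow\bigoplus_i\mathbb R[\Lambda/\Lambda_i]\otimes W_i^* .$$
Complete it at the augmentation ideal. Under $[u]\mapsto\exp u$, the rings become the power series rings generated by $L^*$ and $L_i^*$, and the map becomes restriction.

Any $Q\in L^*\otimes W^*$ that annihilates all $L_i\otimes W_i$ is a degree-one element of the completed kernel. Completion is exact on finitely generated modules over a Noetherian ring (17, Proposition 10.12). So the original kernel contains a finite sum $\sum_u[u]\otimes\sigma_u$ whose degree-one part $\sum_u u\otimes\sigma_u$ is $Q$. Membership in the kernel gives
$$\sum_u\sigma_u\big(G(\mu+\varepsilon u)\big)=0$$
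for small $\varepsilon$. Differentiating at $\varepsilon=0$ shows that $Q$ annihilates the derivative of $G$.

That derivative thus lies in $\sum L_i\otimes W_i$. Since $L\otimes1=\sum L_i\otimes 1$, we get $H\in\sum L_i\otimes L_i$. Each $L_i$ is closed under multiplication, so $K\in L$. Finally, $\mu(K)=\operatorname{tr}(CH)=d$. □

### 5.2 Singularities

**Theorem 10** *In a modular system, $\log P\in L$. There are integers $c_s$, indexed by the linear sets and nonzero only for local sets, such that*
$$p(\omega)=\prod_{s\ni\omega}p(s)^{c_s}\qquad\text{for all }p\in e^L,\ \omega\in\Omega .\tag{PF}$$

Formula (PF) generalizes the quotient of cluster marginals by separator marginals. To prove it, we continue $\Phi$ to complex $\mu$. Locality confines its singularities to hyperplanes on which some set has mass zero. Branching along such a hyperplane would have to satisfy two equations that differ by a factor of two.

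Proof: Write $\theta=\sum_j(\log t_j)f_j$. Then $\mu$ is a polynomial in $t$ whose Jacobian is not identically zero. The map $t\mapsto\mu$ on $(\mathbb C\setminus0)^d$ is therefore a finite covering over the complement of an algebraic hypersurface $\Sigma$. Enlarge $\Sigma$ to contain the hyperplanes $\mu(s)=0$ for all linear $s$.

Continue $t,\theta,\Phi$ analytically outside $\Sigma$. Lemma 9 persists on every branch, with the spaces complexified.

Fix a branch near a smooth point of $\Sigma$, lying on the component $D$. Take local coordinates $(h,y)$ with $D=\{h=0\}$. For some integer $\rho$, each $t_j$ is meromorphic in $(h^{1/\rho},y)$, with no zero or pole off $D$. Hence
$$\theta=\nu\log h+\eta,$$
where $\nu\in L$ is real and constant, and $\eta$ is holomorphic in $(h^{1/\rho},y)$.

*Step 1: Either the branch is holomorphic in $\mu$, or $D$ is a hyperplane $\mu(s)=0$ with $s$ linear and $\nu=cs$ for a real $c$.*

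Suppose $\nu\ne0$. We begin with a residue computation of the kind used in (12). In the identity $h\,\partial_h\mu(1)=\mu(h\,\partial_h\theta)$, let $h\to0$. This gives $\mu(\nu)=0$ on $D$, so we may take $h=\mu(\nu)$.

Then $hH\to\nu\otimes\nu$ and $hK\to\nu^2$. By Lemma 9(b), $\nu^2\in L$ and $\mu(\nu^2)=0$ on $D$. Thus $\nu^2$ is a multiple of $\nu$, which makes $\nu$ a multiple of an indicator.

Suppose $\nu=0$ and the branch is not holomorphic. Then $\Phi$ has a term $\varphi(y)h^\beta$ with least non-integer exponent. Work at a point of $D$ where $\varphi\ne0$, and let $\kappa=\nabla h\in L$ there.

If $\kappa$ lay in no $L_i$, we could choose $u_i\in L_i^\perp$ with $u_i(\kappa)\neq0$ for all $i$. The derivative in Lemma 9(a) would then have a nonzero term in $h^{\beta-n-1}$. So $\kappa\in L_i$ for some $i$.

At this point $t$ has a finite limit with nonzero coordinates. There $C$ is singular, since otherwise the inverse function theorem would make the branch holomorphic. The image of $C$ contains the tangent space of $D$, because $y\mapsto t(0,y)$ inverts $\mu$ along $D$. As $C$ is symmetric, its kernel is spanned by $\kappa$.

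Choose a cell $a$ of $A_i$ on which $\kappa$ has a nonzero value $\kappa_a$. Then $0=C(\kappa,a)=\kappa_a\mu(a)$. Our point lies on only one component of $\Sigma$, so $D$ is the hyperplane $\mu(a)=0$. Take $s=a$ and $c=0$.

*Step 2: No fractional powers occur.*

In the second case of Step 1, extend $s$ to a basis $s,v_2,\dots,v_d$. Use the coordinates $h=\mu(s)$ and $y_j=\mu(v_j)$, and denote derivatives by subscripts. Then $\Phi-c\,h\log h$ is a power series in $h^{1/\rho}$.

Suppose it has a term $\varphi(y)h^\beta$ with least non-integer exponent. Since $\eta$ is bounded, $\beta>1$. Put $\chi=\sum_j\varphi_jv_j$. We have
$$K=\Phi_{hh}\,s+2\sum_j\Phi_{hj}\,sv_j+\sum_{j,k}\Phi_{jk}\,v_jv_k .$$
The coefficient of $h^{\beta-2}$ in $K$ is $\beta(\beta-1)\varphi s$. That of $h^{\beta-1}$ is $2\beta s\chi$ plus a multiple of $s$. Since $K\in L$, we have $s\chi\in L$. Let $\zeta(y)$ be the value of $\mu(s\chi)$ at $h=0$.

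Now $\mu$ is affine in $h$, and $\mu(s)=h$. So the coefficient of $h^{\beta-1}$ in $\mu(K)=d$ gives
$$\beta(\beta-1)\varphi+2\beta\zeta=0 .$$

A second equation comes from $HC=I$ and $C(s,s)=h$:
$$h\,\Phi_{hh}+\sum_j\Phi_{hj}\,C(s,v_j)=1 .$$
Here
$$C(s,v_j)=y_j-\sum_{\omega\notin s}P(\omega)v_j(\omega)\exp\sum_k\Phi_kv_k(\omega).$$
This expression does not involve $\Phi_h$. Its exponents are therefore nonnegative, and the non-integer ones are at least $\beta$. The exponents of $\Phi_{hj}$ are nonnegative, and the non-integer ones are at least $\beta-1$. Since $C(s,\chi)=\mu(s\chi)$, the coefficient of $h^{\beta-1}$ gives
$$\beta(\beta-1)\varphi+\beta\zeta=0 .$$
The two equations force $\varphi=0$, a contradiction.

*Step 3: The formula.*

Near each smooth point of $\Sigma$, every branch of $H$ is now single-valued. It is holomorphic apart from a possible term $c\,s\otimes s/\mu(s)$. Loops around such points generate the fundamental group of the complement of $\Sigma$. So $H$ is single-valued, and being algebraic it is rational.

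Subtracting its polar terms leaves a polynomial that is homogeneous of degree $-1$, hence zero. Thus
$$H=\sum_sc_s\frac{s\otimes s}{\mu(s)},\qquad\theta=\theta_0+\sum_sc_s\,s\log\mu(s).$$
If $c_s\neq0$ and $s$ were not local, we could choose $u_i\in L_i^\perp$ with all $u_i(s)\ne0$. The derivative in Lemma 9(a) would then have a pole. So every such $s$ is local.

We have obtained (PF) for $p\in Pe^L$, up to a factor $w(\omega)$ independent of $p$. Fix $\omega$ and scale $p$ so that $p(\omega)=1$. For each agent, multiply $p$ by $\lambda$ outside the cell of $\omega$, and let $\lambda\to0$. Then $p(s)\to1$ for all $s\ni\omega$, so $w(\omega)=1$. Consequently $\log P\in L$.

Finally, multiply $p$ by $\lambda$ on a linear set $s$, and compare orders in (PF) as $\lambda\to0$. For each $\omega\in s$,
$$\sum_{\ell:\ \omega\in\ell\subseteq s}c_\ell=1 .$$
By induction on inclusion, all $c_s$ are integers. □

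The last identity follows from (PF) alone. It shows that $c_b=1$ for every minimal linear set $b$.

## 6 On the necessity of gated networks

Here $L$ is any space of functions on a finite set $\Omega$ that contains the constants, separates points, is spanned by indicators, and satisfies (PF). We recover the stages from last to first. A final choice shows itself as two sets that are copies of each other.

**Lemma 11** *If $|\Omega|\ge2$, there are disjoint minimal linear sets $b,b'$ and a bijection $\omega\mapsto\omega'$ from $b$ to $b'$ such that*
$$p(\omega')/p(\omega)=p(b')/p(b)\qquad\text{for all }p\in e^L .$$

Proof: Use a basis of indicators $f_j$ and write $p(\omega)=\prod_jt_j^{f_j(\omega)}$. Each $Z_s=p(s)$ is a sum of distinct multilinear monomials in $t$. Its irreducible factors involve disjoint sets of variables, and can be scaled to have all coefficients one.

Let $\mathcal S=\{s:c_s\ne0\}$. The $Z_{f_j}$ are algebraically independent, and the $Z_s$ for linear $s$ are pairwise non-proportional linear forms in them. Let $R$ be the ring $\mathbb R[Z_{f_1},\dots,Z_{f_d}]$ with the $Z_s$, $s\in\mathcal S$, inverted. Its units are constant multiples of products of integer powers of these $Z_s$. By (PF), every $p(\omega)$ is a unit.

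If all $Z_s$ with $s\in\mathcal S$ are monomials, then minimal linear sets are single worlds. Choose one inside a proper linear set and one inside its complement.

Otherwise, among the non-monomial irreducible factors of these $Z_s$, choose $F$ with the fewest terms. Whenever $F$ divides $Z_s$, we may identify $s$ with a product $X\times X'$. Here $X$ consists of the monomials of $F$, and $X'$ of those of $Z_s/F$. For fixed $\tau\in X$ and $x'\in X'$,
$$F/\tau=\sum_{x\in X}p(x,x')/p(\tau,x').\tag{$*$}$$
So $F/\tau\in R$, and likewise $(Z_s/F)/x'\in R$. For $s\in\mathcal S$ their product is a unit. Hence
$$F/\tau=\text{const}\cdot\prod_{\ell\in\mathcal S}Z_\ell^{a_\ell}$$
for some integers $a_\ell$.

Count the multiplicity of $F$ on both sides, as rational functions of $t$. Some $s\in\mathcal S$ must have $F\mid Z_s$ and $a_s>0$. We use this $s$ from now on.

Multiplying $p$ by $\lambda$ on $s$ leaves $(*)$ unchanged. Letting $\lambda\to0$ gives $\sum_{\ell\subseteq s}a_\ell=0$. So some $\ell\subsetneq s$ has $a_\ell<0$. Then $Z_\ell$ has a negative exponent in some term of $(*)$. By (PF) that exponent is $c_\ell[\ell(x,x')-\ell(\tau,x')]$, so $\ell$ depends on the coordinate $x$.

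On $X\times X'$, each member of $L$ is a function of $x$ plus a function of $x'$. If both were nonconstant, the sum would take at least three values. So a linear subset of $s$ depends on only one coordinate.

Choose minimal linear sets $b\subseteq\ell$ and $b'\subseteq s\setminus\ell$. Like $\ell$, they depend only on $x$. Thus $Z_b=F_b\cdot Z_s/F$, where $F_b$ is a proper partial sum of $F$. Every factor of $F_b$ has fewer terms than $F$, and $b\in\mathcal S$. By the choice of $F$, the polynomial $F_b$ is a monomial.

The same holds for $b'$. So $b=\{x_1\}\times X'$ and $b'=\{x_2\}\times X'$. Pair the worlds that have the same $x'$. □

**Theorem 12** *Every modular system is a gated network.*

Proof: By Theorem 10, $P\in e^L$ and (PF) holds. By induction on $|\Omega|$, we construct stages with the following properties: gates are linear, independence holds for every normalized $p\in e^L$, the outcomes and $\Omega$ span $L$, and no gate is an outcome. If $|\Omega|=1$, no stage is needed.

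Otherwise take $b,b'$ from Lemma 11. For $f\in L$, the difference $f(\omega')-f(\omega)$ is the same for all pairs. Substitute (PF) into the lemma and compare exponents. This shows that every $\ell\in\mathcal S$ other than $b,b'$ satisfies $\ell(\omega)=\ell(\omega')$.

Identify each $\omega$ with $\omega'$ to obtain $\Omega^-$. Let $L^-$ be the hyperplane of $L$ consisting of functions equal on paired worlds. Taking logarithms in (PF) shows that $\mathcal S$ spans $L$. So $L^-$ is spanned by $b\cup b'$ and the members of $\mathcal S\setminus\{b,b'\}$.

Also, $L^-$ separates the points of $\Omega^-$. Indeed, if it does not separate two distinct worlds, their evaluation functionals differ by a nonzero multiple of the common pair difference. The values of $b$ and $b'$ then force them to be a pair.

Given $q\in e^{L^-}$, split the mass of each pair equally. This gives a member of $e^L$. Its formula (PF) yields (PF) for $q$, with $b,b'$ removed and the exponent of $b\cup b'$ raised by one. The induction hypothesis therefore gives stages for $\Omega^-$.

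If $b\cup b'$ is an outcome of one of these stages, replace it there by the two outcomes $b,b'$. Otherwise append a stage with gate $b\cup b'$ and outcomes $b,b'$. In both cases gates remain linear, the outcomes and $\Omega$ span $L$, and no gate is an outcome.

For independence, write $p=\exp(f+ab')$ with $f\in L^-$. Its image on $\Omega^-$ lies in $e^{L^-}$. Given any point of $\Omega^-$ in $b\cup b'$, the odds of $b'$ against $b$ are $e^a$. The new choice is thus an independent coin toss, and independence is preserved. This completes the induction.

It remains to prove locality. The stages give
$$p(\omega)=p(\Omega)\prod_{b\ni\omega}p(b)\Big/\prod_{k:\,s_k\ni\omega}p(s_k),$$
where $b$ ranges over outcomes. No outcome cancels against a gate. By unique factorization, these are the exponents of (PF). So every outcome, and every gate other than $\Omega$, lies in $\mathcal S$ and is local by Theorem 10. The set $\Omega$ is itself local. □

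This completes the proof of Theorem 6.

## 7 On the necessity of hypertree

A *hypertree model* has a tree on the agents in which those containing any given variable form a subtree. Its prior satisfies $P=\prod_iP(N_i)/\prod_IP(I)$, where $I$ runs over the separators of the tree and $0/0=0$. This is the organization and joint distribution of an MSBN, without the DAGs inside the subdomains.

**Corollary 13** *Every hypertree model has a coherent scheme. If $P$ is positive on all configurations and each variable has at least two values, no other system has one.*

Proof: Root the tree and visit the agents downward. For each agent, every possible configuration of its parent separator gives a gate, whose outcomes are the agent's cells inside it. The root has gate $\Omega$. Omit stages with only one outcome. This is a gated network.

If $\sum f_i$ is constant, a leaf's function depends only on its separator, since its other variables can be changed without affecting anyone else. Send that function to the parent and repeat. So the separators are adequate.

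Conversely, let $P$ be positive and let a coherent scheme exist. By Section 4, every consistent profile comes from a joint distribution. By taking limits, so does every consistent family of marginals with zeros.

If there is no tree as above, then some $V\subseteq N$ with $|V|\ge3$ has the following property (4; 18). The maximal sets among the $N_i\cap V$ are either the edges of a cycle through $V$, or all subsets of $V$ of size $|V|-1$.

Use two values, 0 and 1, of each variable in $V$, and fix all other variables. Give one maximal set the uniform distribution of odd parity, and the others the uniform distribution of even parity. The resulting marginals are consistent. For a cycle, or for odd $|V|$, the parity equations sum to $0=1$. In the remaining case they have exactly one solution, which cannot produce these marginals. So no joint distribution has them, a contradiction.

A tree therefore exists. Since $\log P\in L$, the prior factorizes over the subdomains, which gives the stated formula. □

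## 8 On agents that exchange only beliefs

In (1), a message is the sender's belief about a separator. We now drop potentials altogether and ask when agreement on such beliefs guarantees that they are correct.

Let $X$ be the random world. Each agent has a finite-valued reading $E_i$, and the readings are independent given $X$. Likelihoods are positive, and $\theta_i\in L_i$ denotes the log-likelihood of the reading obtained. Let $m$ be a finite-valued random profile, independent of $X$ given all readings.

Call $A_i$ *calibrated* if two conditions hold. Given $m_i$, the cell of $X$ has distribution $m_i$. In addition,
$$\mathbb E[\theta_i(X)-m_i(\theta_i)]=0 .$$
The second condition says that the agent cannot improve its expected logarithmic score by giving its own likelihood uniformly more or less weight. A *consensus* is an always consistent random profile of calibrated agents. It is *false* if it differs from the posterior profile with positive probability.

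**Theorem 14** *Suppose the junction graph is connected, no variable is constant on $\Omega$, and the separators are adequate. Then no choice of readings admits a false consensus if and only if the system is a gated network.*

For Bayesian agents who all discuss one variable, results that agreement implies accuracy appear in (19; 20). The duality in the second half of the proof is in the spirit of (21).

Proof: Suppose the system is a gated network. Let $P^*$ be the posterior, and let $P_q$ be built from $m$ as in Section 4. Up to a constant,
$$\log(P^*/P_q)=\sum_i\big(\theta_i-g_i(m_i)\big).$$
For $f=\theta_i$ or $f=g_i(m_i)$, calibration gives
$$\mathbb E[P^*(f)-P_q(f)]=\mathbb E[f(X)-m_i(f)]=0 .$$
So $\sum_\omega(P^*-P_q)\log(P^*/P_q)$ has expectation zero, and $P^*=P_q$.

Conversely, suppose there is no false consensus. We may assume $d>1$. Fix a finite nonempty set $M$ of posterior profiles. For $m\in M$ and evidence $\theta$, let $\Delta\in L^*$ be the posterior expectation minus $m$. Form a vector $v(m,\theta)$ with the following entries:

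- for each $i$, the number $\Delta(\theta_i)$;
- for each $i$ and each belief $a$ of $A_i$ occurring in $M$, the restriction $\Delta|_{L_i}$ if $m_i=a$, and zero otherwise.

Suppose a positive combination $\sum_k w_kv(m^k,\theta^k)$ of nonzero vectors vanishes. Give $A_i$ a reading $k$ with likelihood $\varepsilon e^{\theta_i^k}$ for each $k$, and one more reading for the remaining probability. Let $\pi_k$ be the probability that all readings equal $k$. In that event use the profile $m^k$ with probability $\varepsilon'w_k/\pi_k$. In every other case use the true profile. For small $\varepsilon$ and $\varepsilon'$ this is well defined, and the vanishing combination is exactly calibration. We have obtained a false consensus.

So zero is outside the convex hull of the nonzero vectors. Some linear functional is therefore nonnegative on all of them and positive on at least one. It has the form
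$$\Delta\Big(\sum_ig_i(m_i)+\sum_i\alpha_i\theta_i\Big),\qquad g_i(m_i)\in L_i .$$

Passing any multiple of $\delta\in L_{ij}$ between $\theta_i$ and $\theta_j$ leaves $\Delta$ unchanged. Nonnegativity thus forces $(\alpha_i-\alpha_j)\Delta(\delta)=0$ for all $\Delta$. Taking $\delta$ nonconstant and using connectedness, all $\alpha_i$ equal some $\alpha$.

Let $\theta^m$ be evidence with posterior profile $m$. Near $\theta^m$, the functional $\Delta$ takes all small values that annihilate constants. Nonnegativity then makes $\sum g_i(m_i)+\alpha\sum\theta_i^m$ constant. If $\alpha=0$, the separating functional would vanish on every vector. So $\alpha\ne0$, and the maps $-g_i/\alpha$ satisfy Definition 3 on $M$.

Modularity is a system of linear equations in the values of the $g_i$. Every finite subsystem is solvable, so the whole system is. Theorem 12 finishes the proof. □

Bayesian agents who know their own readings are calibrated. If they repeatedly announce their separator beliefs to their neighbors, their information eventually stops growing. Neighbors then know each other's announcements, and so agree, as in (22). On a gated network with adequate separators, including every system in Example 7, this plain exchange of beliefs therefore ends at the exact posterior. The necessity half of Theorem 14 concerns calibrated agents. We do not claim it for the smaller class of fully Bayesian agents.

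## 9 Conclusion

Our analysis rests on four basic commitments:

1. Beliefs are probabilities over finite variables.
2. Each agent may receive any positive likelihood on its subdomain.
3. Messages transfer factors over shared variables.
4. Agreement with neighbors, together with a test on each agent's own potential and belief, is attainable and guarantees exactness.

These can be met exactly by gated networks with adequate separators. Conditional independence, a product formula for the joint belief, and polynomial-size inference all follow without being assumed.

For positive priors the commitments force a hypertree, as (1) argued. With deterministic relations they also admit systems of unbounded treewidth, and Theorem 6 accounts for all of them. Outside this class, no redesign of the local tests can make propagation coherent.
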